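# A Short Proof That MTSL-BUFIA Learns the Multi Tier-Based Strictly 2-Local Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Swanson (2025) introduces MTSL-BUFIA, a learner for the *multi tier-based strictly 2-local* (MTSL) languages, with the theorem that it identifies their canonical grammars in the limit from polynomial data. This paper gives a short proof, based on one observation: the canonical grammar and the learner's output are the same function, applied to the language and to the sample respectively. The proof covers strings, trees, and any other structures with 2-paths, over any fixed alphabet. I also show that the alphabet must be fixed: if it may grow with the grammar, no learner achieves a polynomial data bound.

## 1 Introduction

Many dependencies in human language become local once irrelevant material is set aside. In sibilant harmony, for instance, one can erase everything but the sibilants and then ban the sequences sʃ and ʃs. Patterns like this are *tier-based strictly 2-local* (Heinz et al., 2011). A language usually imposes several of them on different tiers, which gives the class MTSL.

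Swanson (2025) presents MTSL-BUFIA, which learns this class from positive data. The main theorem of that paper is that, for any MTSL language, the algorithm identifies the canonical grammar in the limit using polynomial data.

This paper proves the theorem as follows. The canonical grammar consists of the minimal constraints which the *language* obeys. The algorithm returns the minimal constraints which the *sample* obeys. So the two agree once the sample contains a counterexample to each false constraint.

One point of interpretation matters. As in Jardine and Heinz (2016), I take the alphabet Σ to be arbitrary but fixed, and I obtain a sample size bounded independently of the target grammar $G$. Swanson's argument gives the estimate $O(|\Sigma|^2+|G|)$, which can also be read as a claim about growing alphabets. On that reading the data bound is false, and I give a counterexample which applies to every learner.

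Section 2 fixes notation and Section 3 reviews earlier work. The whole proof consists of two lemmas in Section 4 and two paragraphs in Section 6, with an example between them in Section 5. Section 7, which the proof does not use, treats growing alphabets. Section 8 concludes.

## 2 Preliminaries

### 2.1 Constraints and 2-Paths

The setting is that of Swanson (2025). Fix a finite alphabet Σ and a type of labeled structure with finitely many relations. A *2-factor* $f=\rho_1R\rho_2$ is a pair of labels (or edge markers) joined by a relation, and $sym(f)\subseteq\Sigma$ is the set of its labels. Write $F$ for the finite set of possible 2-factors, and $2fac(X)$ for those occurring in a structure or set of structures $X$. The projection $\tau(\mathcal S,T)$ removes from $\mathcal S$ the elements whose labels lie outside the tier $T$.

**Definition 2.1** (Constraint). A *constraint* is a pair $\langle f,T\rangle$ with $f\in F$ and $sym(f)\subseteq T\subseteq\Sigma$. A structure $\mathcal S$ *violates* it if $f\in 2fac(\tau(\mathcal S,T))$. A set of structures violates it if some member does, and *obeys* it otherwise. Constraints on the same factor are ordered by their tiers: $\langle f,T\rangle\le\langle f,T'\rangle$ iff $T\subseteq T'$.

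Pairs whose tier omits a label of $f$ are left out because they ban nothing.

**Definition 2.2** (MTSL). A *grammar* $G$ is a set of constraints, of size $|G|=\sum_{\langle f,T\rangle\in G}(2+|T|)$. The *MTSL language* $L(G)$ is the set of structures which violate no member of $G$.

A *2-path* $\langle f,V\rangle$ records a potential occurrence of $f$, together with the set $V$ of *intervening* symbols which must be removed for that occurrence to surface (Jardine and Heinz, 2016). That is, if $paths(X)$ is the set of 2-paths in members of $X$, then

$$X\text{ violates }\langle f,T\rangle\iff V\cap T=\varnothing\text{ for some }\langle f,V\rangle\in paths(X).\tag{1}$$

A factor in $2fac(X)$ has a 2-path with $V=\varnothing$. These defining properties of 2-paths are all that the proof uses about structures. It is immediate from (1) that

$$\text{if }X\text{ obeys }c\text{ and }c\le c',\text{ then }X\text{ obeys }c'.\tag{2}$$

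### 2.2 Strings and Trees

For concreteness, here are the elements which intervene between $x$ and $y$ in the two main cases. Their labels make up $V$.

For successor in strings, they are the positions after $x$ and before $y$. For the parent relation in trees, they are the nodes below $x$ and above $y$, where all nodes count as below the marker ⋊ and above the marker ⋉. In both cases, $x$ and $y$ become adjacent exactly when every intervener is removed, which is (1).

For the sibling relation, with $x$ to the left of $y$, there are two kinds of intervener: the nodes above exactly one of $x$ and $y$, and the nodes to the right of $x$ and to the left of $y$. After projection, $x$ and $y$ share a parent iff no node of the first kind remains. The remaining nodes of the second kind are then the siblings between $x$ and $y$ and their descendants. So (1) holds here too.

## 3 Existing Approaches

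McMullin et al. (2019) and Swanson (2024) learn restricted forms of MTSL, and Rudaitis (2023) reports an implemented learner for the unrestricted string class.

The only proof of the present theorem that I know of is that of Swanson (2025). It obtains the canonical grammar by adding and then deleting constraints, with a separate argument for uniqueness. It then defines representative samples by three conditions on factors and intervener sets, estimates the data needed for each condition, and proves two inclusions between the output and the target. The proof below needs neither the three conditions nor any construction of strings or trees, and it analyzes the algorithm without reference to a target.

The ingredients have precedents. Choosing one witness for each attested feature is the standard argument in string extension learning (Heinz, 2010; see also Lambert et al., 2021). Lemma 2 is the version for tiers of the guarantee that bottom-up search finds the most general constraints (Chandlee et al., 2019), which Swanson cites as the motivation for the algorithm. Jardine and Heinz (2016) give a constant bound on sample size for a single tier.

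## 4 MTSL-BUFIA

For any set of structures $X$, finite or infinite, let

$$M(X):=\text{the set of minimal elements among the constraints which }X\text{ obeys}.$$

There are finitely many constraints, so every constraint which $X$ obeys is $\ge$ some member of $M(X)$.

### 4.1 Canonical Form

**Definition 4.1** (Canonical Grammar; Swanson, 2025). A grammar $G$ is *canonical* if (i) its members are pairwise incomparable, and (ii) every constraint which $L(G)$ obeys is $\ge$ some member of $G$.

**Lemma 1.** *The unique canonical grammar for an MTSL language $L$ is $M(L)$.*

*Proof.* Let $G$ be any grammar for $L$. Each member of $G$ is $\ge$ a member of $M(L)$, so $L(M(L))\subseteq L$ by (2). Since $L$ obeys $M(L)$, equality holds. Thus $M(L)$ is a grammar for $L$, and it satisfies (i) and (ii) by construction.

If $G$ is also canonical, then (ii) and minimality give $M(L)\subseteq G$. Any further member of $G$ would lie above a member of $M(L)$, contradicting (i). □

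### 4.2 Algorithm

Algorithm 1 is Swanson's learner in the present notation. The queue is first-in, first-out.

**Algorithm 1** MTSL-BUFIA, on a finite sample $I$

```
G := ∅
foreach f ∈ F − 2fac(I):
    Q := [ sym(f) ]
    while Q ≠ []:
        T := Q.pop()
        if T′ ⊆ T for some ⟨f,T′⟩ ∈ G:
            continue                                  (skip)
        if V ∩ T = ∅ for some ⟨f,V⟩ ∈ paths(I):
            append T ∪ {σ} to Q for each σ ∈ Σ − T    (expand)
        else:
            G := G ∪ {⟨f,T⟩}                          (add)
return G
```

**Lemma 2.** *On any finite sample $I$, MTSL-BUFIA returns $M(I)$.*

*Proof.* If $f\in 2fac(I)$, then $I$ violates every constraint on $f$, and none is added. Fix any other $f$, and call $T$ *forbidding* if $I$ obeys $\langle f,T\rangle$. By (1), a popped tier which is not skipped is added if it is forbidding and expanded otherwise. Expansion appends finitely many tiers, each one symbol larger, so tiers are popped in order of size and the loop halts.

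Let $T$ be a minimal forbidding tier. Its proper subtiers contain no forbidding tier, so they are expanded whenever they are popped. Hence $T$ is reached, one symbol at a time, and is added when first popped. Any other forbidding tier contains a minimal one, which is smaller and so is added earlier. It is therefore skipped if it is reached at all. □

## 5 Example

For $n\ge1$, let $\Sigma_n=\{a,b,x_1,y_1,\dots,x_n,y_n\}$, and let $L_n$ be the string language with grammar

$$G_n=\{\langle aa,\{a\}\rangle\}\cup\{\langle ab,\{a,b,x_i,y_i\}\rangle:1\le i\le n\}.$$

A string of $L_n$ contains at most one $a$. Between that $a$ and the next $b$, if there is one, it contains $x_i$ or $y_i$ for every $i$.

Take $n=2$, and let the sample consist of $ax_1x_2b$, $ay_1y_2b$, and all two-letter strings except $aa$ and $ab$. For $aa$, the algorithm adds the tier $\{a\}$ at once. For $ab$, a tier is forbidding iff it meets both $\{x_1,x_2\}$ and $\{y_1,y_2\}$, so the algorithm adds the four tiers $\{a,b,x_i,y_j\}$.

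The two tiers with $i\ne j$ reflect accidental gaps in the sample. Once the counterexamples $ax_1y_2b$ and $ay_1x_2b$ are supplied, the algorithm returns $G_2$.

## 6 Identification in the Limit with Polynomial Data

A *text* for $L$ lists all and only the members of $L$, with repetition allowed. A learner *identifies a grammar for $L$ in the limit* if, on every text, it returns that grammar from some point onward (Gold, 1967).

A finite set $D\subseteq L$ is *characteristic* for a learner if the learner returns a grammar for $L$ on every finite $I$ with $D\subseteq I\subseteq L$. Its size $\|D\|$ is the total number of elements in its structures. A learner uses *polynomial data* if there is a polynomial $p$ such that, for every grammar $G$, the language $L(G)$ has a characteristic sample of size at most $p(|G|)$ (de la Higuera, 1997).

**Definition 6.1** (Representative Sample). A finite set $D\subseteq L$ is *representative* if it violates every constraint which $L$ violates.

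**Theorem 1.** *Over any fixed alphabet, MTSL-BUFIA identifies the canonical grammar of every MTSL language $L$ in the limit, using polynomial data. More precisely, it returns that grammar on every representative sample, and $L$ has a representative sample of size at most a constant $C$ independent of $L$.*

*Proof.* A representative sample $I$ obeys exactly the same constraints as $L$, so $M(I)=M(L)$. By Lemmas 1 and 2, the algorithm returns the canonical grammar on $I$.

For each of the finitely many constraints which $L$ violates, choose one member of $L$ which violates it, and let $D_L$ be the set of chosen members. Every finite $I$ with $D_L\subseteq I\subseteq L$ is representative. Every text eventually includes $D_L$, which gives identification in the limit. Finally, finitely many constraints form only finitely many grammars, and hence finitely many languages $L$. Take $C=\max_L\|D_L\|$, and let $p$ be the constant polynomial $C$. □

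## 7 Data Complexity over Growing Alphabets

The constant $C$ depends on the alphabet. This section shows that neither a finer analysis nor a different algorithm could make the dependence polynomial.

First, no learner needs less data than MTSL-BUFIA, on any target. The argument is the usual one for nested languages (cf. Angluin, 1980; de la Higuera, 1997).

**Proposition 1.** *If a learner has a characteristic sample for every MTSL language over Σ, then all of these samples are representative.*

*Proof.* Suppose $D$ is characteristic for $L$ but obeys a constraint $c$ which $L$ violates. Then $L'=L\cap L(\{c\})$ is MTSL, and $D\subseteq L'\subsetneq L$. Let $D'$ be characteristic for $L'$. On $D\cup D'$, the learner must return a grammar for both $L$ and $L'$, which is impossible. □

Second, representative samples can be exponentially large. The example of Section 5 encodes the familiar fact that $n$ disjoint pairs have $2^n$ minimal transversals.

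**Proposition 2.** *The grammar $G_n$ is canonical and has size $6n+3$, over an alphabet of $2n+2$ symbols. Every representative sample for $L_n$ contains at least $2^n$ strings.*

*Proof.* Let $Z=\{z_1,\dots,z_n\}$ range over the $2^n$ sets with $z_i\in\{x_i,y_i\}$. The string $w_Z=az_1\cdots z_nb$ is in $L_n$ and violates $\langle ab,\Sigma_n-Z\rangle$. So a representative sample includes a string with a substring $aub$, where $u\in Z^*$. As this string is in $L_n$, the word $u$ uses every symbol of $Z$. The string has only one $a$, so it determines $u$ and hence $Z$. Distinct sets $Z$ therefore need distinct strings.

It remains to check that $M(L_n)=G_n$. Every 2-factor other than $aa$ and $ab$ is itself a string of $L_n$, so $L_n$ obeys no constraint on it. The smallest tier for $aa$ is $\{a\}$. A tier for $ab$ which contains no pair $\{x_i,y_i\}$ is disjoint from some $Z$, so $w_Z$ violates that constraint. □

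Together, these propositions rule out a data bound polynomial in $|\Sigma|$ and $|G|$, for every learner. They also locate the gap in Swanson's (2025) Lemma 2, whose proof asserts that a smallest sample meeting the first two of the three conditions also meets the third. For $L_n$, the first two conditions are met by the two-letter strings of $L_n$ together with $ax_1\cdots x_nb$ and $ay_1\cdots y_nb$. This sample has size $O(n^2)$, whereas $2^n$ strings are needed.

A uniform bound can be recovered for strings by limiting the number of tiers per factor. The case $r=1$ below is Swanson's estimate. As in that paper, strings carry no edge markers.

**Proposition 3.** *For each $r\ge1$ there is a constant $K_r$, independent of Σ, with the following property. If the canonical grammar $G$ of an MTSL string language $L$ has at most $r$ constraints on each factor, then $L$ has a representative sample of size at most $K_r(|\Sigma|^2+|G|^r)$.*

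*Proof.* Let $T_1,\dots,T_m$ be the tiers of a factor $f$ in $G$, where $0\le m\le r$. By Lemma 1 and (2), $L$ violates $\langle f,T\rangle$ iff $T$ contains no $T_i$. Equivalently, $T\subseteq\Sigma-Z$ for some $Z=\{z_1,\dots,z_m\}$ with $z_i\in T_i-sym(f)$. By (2), it suffices to choose one violating string for each such $\langle f,\Sigma-Z\rangle$. There is one set $Z$ if $m=0$, and there are at most $(\sum_i|T_i|)^r$ otherwise. Summing over $f$ gives at most $|\Sigma|^2+|G|^r$ strings.

To bound their lengths, put $\Gamma=sym(f)\cup Z$, so that $|\Gamma|\le r+2$. Since $L$ is closed under substrings, it contains a string $\rho_1u\rho_2$ with $f=\rho_1\rho_2$ and $u\in Z^*$. Thus $L\cap\Gamma^*$ violates $\langle f,sym(f)\rangle$, which on $\Gamma^*$ is equivalent to $\langle f,\Sigma-Z\rangle$. Moreover, $L\cap\Gamma^*$ is MTSL over Γ: keep the constraints of $G$ on factors over Γ, and intersect their tiers with Γ. Theorem 1 now supplies a violating string whose length is bounded in terms of $|\Gamma|$ alone, and hence in terms of $r$. □

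## 8 Conclusion

MTSL-BUFIA is correct because it computes $M(I)$ and its target is $M(L)$. Over a fixed alphabet, identification in the limit and the data bound both follow from there being finitely many constraints.

Over growing alphabets, the algorithm still needs no more data than any other learner, but the class itself can require exponentially much. For strings, a bound on the number of canonical tiers per factor restores polynomial data. Whether natural languages respect such a bound, and whether Proposition 3 extends to trees, are questions for future work.
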